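# Rank-one trace relaxations of polynomial matrix inequalities and static output feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— A common way to solve a polynomial matrix inequality (PMI) is to minimize the trace of the moment matrix in relaxations of increasing order, in the hope of reaching rank one. The usual convergence theory does not cover this heuristic, because the objective changes with the order and the feasible set may be unbounded. We prove that, for a feasible PMI satisfying Robinson's constraint qualification and for almost every choice of Cartesian coordinates, every relaxation of large enough order has a unique solution, of rank one. No compactness or Archimedean assumption is needed. For any strictly feasible PMI in generic coordinates, this conclusion is equivalent to the Karush–Kuhn–Tucker conditions at one distinguished point. An example shows that a generic origin is not enough if the axes are kept fixed. With a small generic stability margin and generic coordinates for the gain, the heuristic finds a stabilizing static output feedback at a finite order whenever one exists.**

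***Index Terms*— Polynomial matrix, moment matrix, trace heuristic, finite convergence, static output feedback design**

## I. INTRODUCTION

Many control design problems ask for a point satisfying a *polynomial matrix inequality* (PMI) $G(x)\succeq0$. Henrion and Lasserre [8] introduced a hierarchy of linear matrix inequality (LMI) relaxations for such constraints. They proved its convergence for a fixed objective under an *Archimedean* assumption, which forces the feasible set to be compact.

Their procedure for static output feedback (SOF) lies outside this theorem. The set of stabilizing gains can be unbounded, and no objective is given. Following [7], they recommend minimizing the *trace of the whole moment matrix* [8, Section III-D], and they obtain numerical rank one in all three experiments. This paper asks whether that outcome is guaranteed: *does trace minimization, by itself, solve a PMI?*

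Three lines of work are related to the question.

- *Finite convergence* was proved under optimality conditions by Nie [16] for scalar constraints and by Huang and Nie [9] for PMIs, with a fixed objective and the Archimedean assumption. Unbounded sets have been treated by changing the relaxations, through homogenization [10] or through denominators and additional spherical constraints [15].
- *High degree perturbations* give approximate sum-of-squares (s.o.s.) certificates, see Lasserre and Netzer [13] and the recent degree bounds of [12]. Cartis and Zhu [3] obtain exact rank-one solutions at fixed degree for strongly regularized unconstrained problems and on small balls.
- *Trace minimization* is known to recover low rank matrices under restricted isometry conditions [17], and to solve rank-one matrix completion at the second relaxation [4]. It is also used to compute real roots of polynomial systems [14]. We know of no rank-one guarantee for general polynomial constraints, even scalar ones.

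The difficulty is that at order $k$ the trace is a polynomial of degree $2k$, which must be minimized exactly by a certificate of that same degree. One cannot fix the objective and wait for the hierarchy to converge.

Our contribution is to show that the growth of the objective replaces the Archimedean assumption. The trace selects the feasible points nearest to the origin. Nearness is measured by $\prod_i(1-x_i^2)^{-1}$ if the feasible set meets the open unit cube, and by the maximum norm otherwise. In generic Cartesian coordinates there is only one nearest point, and we prove the following alternative.

- If this point satisfies the Karush–Kuhn–Tucker (KKT) conditions, then at every large order the optimal moment matrix is unique and has *rank one*.
- If it does not, and the PMI is strictly feasible, then at every large order no optimal moment matrix has rank one.

The paper is organized as follows. Section II proves these results and gives two examples which delimit them. Section III applies them to the Hermite formulation of SOF design.

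## II. TRACE RELAXATIONS FOR PMI PROBLEMS

We first identify the limit of the relaxations. We then prove finite convergence under explicit regularity conditions, and show that in generic coordinates these reduce to the KKT conditions.

### A. The relaxations

Let $G$ be a symmetric $m\times m$ polynomial matrix in $x\in\mathbb R^n$, let $d=\max(1,\lceil\deg G/2\rceil)$, and let
$$\mathcal K=\{x\in\mathbb R^n: G(x)\succeq0\}.$$
Write $b_k(x)$ for the vector of monomials of degree at most $k$. A sequence $y$ defines the linear functional $L_y(x^\alpha)=y_\alpha$, the moment matrix $M_k(y)=L_y(b_kb_k^T)$ and the localizing matrix $M_k(Gy)=L_y(b_kb_k^T\otimes G)$. For $k\ge d$, the *trace relaxation* is
$$\mathbb T_k:\quad \tau_k=\min_y\ \operatorname{trace}M_k(y)\quad\text{s.t.}\quad y_0=1,\ \ M_k(y)\succeq0,\ \ M_{k-d}(Gy)\succeq0. \tag{1}$$
Its sublevel sets are compact, so the minimum is attained if (1) is feasible. Otherwise $\tau_k=\infty$. The objective equals $L_y(\theta_k)$, where
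$$\theta_k(x)=\sum_{|\alpha|\le k}x^{2\alpha}.$$
We say that $\mathbb T_k$ *succeeds* if it has a unique solution $y$ and $\operatorname{rank}M_k(y)=1$. In that case $y=b_{2k}(a)$ for a point $a\in\mathcal K$, read from the first order moments.

Let $\mathcal Q_k$ be the cone of polynomials $\sigma+\sum_jP_j^TGP_j$, where $\sigma$ is s.o.s. of degree at most $2k$ and the $P_j$ are polynomial vectors of degree at most $k-d$. The two LMIs in (1) say that $L_y\ge0$ on $\mathcal Q_k$. If $G$ is *strictly feasible*, that is, positive definite at some point, then the uniform measure on a small ball is strictly feasible in (1). Semidefinite duality then gives
$$\theta_k-\tau_k\in\mathcal Q_k. \tag{2}$$

We write $p\succeq_\Sigma q$ if $p-q$ is s.o.s., and $|\cdot|$ for the Euclidean or Frobenius norm. Integrals of s.o.s. polynomials of bounded degree are s.o.s., since the s.o.s. cone is closed. We use the following known results.

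- (Hurwitz [11].) For $N\ge1$ and $|\alpha|\le N$,
$$x^{2\alpha}\preceq_\Sigma 1-\frac{|\alpha|}N+\sum_i\frac{\alpha_i}Nx_i^{2N}. \tag{3}$$
- ([1], see also [13, Theorem 2.2].) If $y_0=1$, $L_y$ is nonnegative on all squares and $|y_\alpha|\le r^{|\alpha|}$ for all $\alpha$, then $y$ is the moment sequence of a probability measure on $[-r,r]^n$.
- (Scherer and Hol [19].) If a symmetric polynomial matrix is positive definite on $\mathcal K_r=\mathcal K\cap[-r,r]^n$, it can be written as
$$\Sigma_0+\sum_iP_i^TGP_i+\sum_{j=1}^n(1-x_j^2/r^2)\Sigma_j, \tag{4}$$
with polynomial matrices $P_i$ and s.o.s. matrices $\Sigma_j$.
- (Finsler's lemma.) A quadratic form that is positive definite on the kernel of a positive semidefinite form becomes positive definite after adding a large multiple of the latter.

### B. Asymptotic convergence

Let $\rho=\min_{x\in\mathcal K}\|x\|_\infty$, with $\rho=\infty$ if $\mathcal K$ is empty. The polynomials $\theta_k$ increase to the convex function $\theta_\infty$, which equals $\prod_i(1-x_i^2)^{-1}$ on the open unit cube and $+\infty$ elsewhere. Comparing $\theta_k$ with its largest term gives
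$$\theta_k(x)^{1/2k}\to\max(1,\|x\|_\infty)\quad\text{locally uniformly}. \tag{5}$$
Put $g=\theta_\infty$ if $\rho<1$ and $g=\|\cdot\|_\infty$ if $\rho\ge1$. We call the minimizers of $g$ on $\mathcal K$ the *nearest points*. The next result adapts the compactness argument of [13].

*Theorem 2.1:* For every $G$, $\tau_k^{1/2k}\to\max(1,\rho)$. If $\mathcal K\ne\emptyset$, every sequence of optimal solutions is bounded in each entry, and its entrywise accumulation points are moment sequences of probability measures supported on the nearest points.

*Proof:* By (5), $\limsup\tau_k^{1/2k}\le\max(1,\rho)$. Let $y$ be optimal and $s=\tau_k^{1/2k}\ge1$. Apply (3) to $x/s$ with $N=k$. As $L_y(x_i^{2k})\le s^{2k}$, we get
$$y_\alpha^2\le y_{2\alpha}\le s^{2|\alpha|},\qquad|\alpha|\le k.$$
Hence, if $\tau_k^{1/2k}\to r<\infty$ along a subsequence, the optimal solutions along it are entrywise bounded. Each accumulation point is represented by a probability measure $\mu$ on $[-r,r]^n$.

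We have $\int p^2\,u^TGu\,d\mu\ge0$ for every polynomial $p$ and every $u\in\mathbb R^m$. By the Weierstrass theorem, $\mu$ is supported on $\mathcal K_r$. So $r\ge\rho$, which proves the first assertion, and also the second when $\rho\ge1$. When $\rho<1$, we have $\int\theta_j\,d\mu\le\limsup\tau_k\le\min_{\mathcal K}\theta_\infty$ for each $j$, and we conclude by monotone convergence. ■

### C. Convexity of the trace

Let $\Delta$ be the simplex of weights $w=(w_0,\dots,w_n)\ge0$ with sum one, and let $dw$ be its uniform probability measure. Expanding by the multinomial theorem gives a case of the Hermite–Genocchi formula:
$$\theta_k(x)=\binom{n+k}{n}\int_\Delta q_w(x)^k\,dw,\qquad q_w(x)=w_0+\sum_{i=1}^nw_ix_i^2. \tag{6}$$
In particular $\theta_k^{1/2k}$ is convex, being an $L^{2k}$ norm of the nonnegative convex functions $q_w^{1/2}$. Define
$$D_k(x,a)=\theta_k(x)-\theta_k(a)-\nabla\theta_k(a)^T(x-a).$$

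*Lemma 2.2:* For $k\ge2$ and every fixed $a\in\mathbb R^n$, we have $D_k\succeq_\Sigma D_{k-1}$ and
$$D_k(x,a)\succeq_\Sigma\frac1{8k^2}\,|x-a|^2\sum_jx_j^{2k-2}. \tag{7}$$

*Proof:* Regard $\theta_k$ as a function of $x_1^2,\dots,x_n^2$, and use (6) for its second derivatives. The chain rule gives
$$h^T\nabla^2\theta_k(x)h=2\sum_ih_i^2\sum_{|\alpha|<k}(\alpha_i+1)x^{2\alpha}+k(k-1)\binom{n+k}n\int_\Delta q_w^{k-2}(h^T\nabla q_w)^2dw.$$
So this form is $\succeq_\Sigma2|h|^2\sum_jx_j^{2k-2}$, as a polynomial in $(x,h)$. The Hessian form of $\theta_k-\theta_{k-1}$ is likewise s.o.s., since this polynomial has a representation like (6) over the face $w_0=0$. With $z=x-a$, Taylor's formula now gives the first claim and
$$D_k\succeq_\Sigma2|z|^2\sum_j\int_0^1(1-t)(a_j+tz_j)^{2k-2}dt.$$
For $x_j\neq0$, the $j$th integral equals $x_j^{2k-2}\phi(a_j/x_j)/(2k(2k-1))$, where
$$\phi(s)=\sum_{i=0}^{2k-2}(i+1)s^i=\frac{1-2ks^{2k-1}+(2k-1)s^{2k}}{(1-s)^2}.$$
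The first expression gives $\phi\ge1$ for $s\ge0$. The second gives $\phi\ge1/4$ on $[-1,0]$ and $\phi\ge1$ for $s\le-1$. Since nonnegative univariate polynomials are s.o.s., (7) follows. ■

### D. Finite convergence

In this subsection $0<\rho<\infty$ and $\rho\ne1$. Let $x^\star$ be a nearest point. If $\rho<1$, the subdifferential $\partial g(x^\star)$ is a single gradient. If $\rho>1$, it is the simplex
$$\partial g(x^\star)=\operatorname{conv}\{x_i^\star e_i/\rho: i\in J\},\qquad J=\{i:|x_i^\star|=\rho\},$$
where the $e_i$ are the coordinate vectors. In both cases $0\notin\partial g(x^\star)$. Let the columns of $E$ be an orthonormal basis of $\ker G(x^\star)$. Define
$$\mathcal Ah=\sum_ih_i\,E^T\partial_iG(x^\star)E,$$
and let $\mathcal A^*$ be the adjoint of this linear map.

*Definition 2.3:* The point $x^\star$ is *regular* if it is the only nearest point and it lies on a smooth embedded manifold $\mathcal M\subset\mathcal K$, on which $G$ has constant rank, such that:

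- (R1) $\ker\mathcal A$ is the tangent space $T_{x^\star}\mathcal M$;
- (R2) for some $\Lambda\succ0$, the vector $v=\mathcal A^*\Lambda$ is in the relative interior of $\partial g(x^\star)$, and the normal space satisfies $N_{x^\star}\mathcal M\cap\operatorname{span}\partial g(x^\star)=\mathbb Rv$;
- (R3) $g(x)\ge g(x^\star)+\gamma|x-x^\star|^2$ for some $\gamma>0$ and all $x\in\mathcal M$ near $x^\star$.

Unlike the nondegeneracy condition of [9], (R1) does not require $\mathcal A$ to be surjective. This allows, for instance, a diagonal $G$ with several active entries.

In the next two lemmas, $k$ runs through any infinite set of integers, $a_k\to x^\star$, and $r\ge\|x^\star\|_\infty$. Convergence of polynomials means coefficientwise convergence with bounded degree. We put
$$z=x-a_k,\qquad t_j=x_j^2/r^2,\qquad\Theta_k=1+\sum_jt_j^{k-1}.$$
The first lemma replaces the box constraints in (4) with a term of high degree, while keeping the zero at $a_k$. Applying (4) to an integrated Hessian is an idea of Helton and Nie [6], and the univariate inequality below is close to [13, Example 3.4].

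*Lemma 2.4:* Let $p_k\to p$, with $p_k(a_k)=0$ and $\nabla p_k(a_k)=0$. Assume that $\nabla^2p(x^\star)\succ0$ and $p>0$ on $\mathcal K_r\setminus\{x^\star\}$. Then, for some $\gamma>0$ and all large $k$,
$$p_k+|z|^2(\Theta_k-1)-\gamma|z|^2\Theta_k\in\mathcal Q_k. \tag{8}$$

*Proof:* For any $\beta\ge0$ we have $p_k=z^TS_kz$, where
$$S_k(x)=\int_0^1(1-t)\nabla^2p_k(a_k+tz)\,dt+\beta(|z|^2I-zz^T).$$
These matrices converge to a polynomial matrix $S$, which is positive definite at $x^\star$. At any other point of $\mathcal K_r$ it is positive definite for large $\beta$, by Finsler's lemma and $p>0$. By compactness, we can fix $\beta$ and $\gamma\in(0,1/2]$ with $S\succ2\gamma I$ on $\mathcal K_r$.

Represent $S-2\gamma I$ as in (4). Then, for all large $k$,
$$p_k-2\gamma|z|^2+z^T(S-S_k)z-\sum_j(1-t_j)z^T\Sigma_jz\in\mathcal Q_k. \tag{9}$$
Let $2s$ bound the degrees of all the $S_k$ and $\Sigma_j$. If $W$ is a symmetric polynomial matrix of degree at most $2s$, then $z^TWz$ has a Gram matrix in the vector $z\otimes b_s(x/r)$ that depends linearly on $W$. Hence
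$$z^TWz\preceq_\Sigma C\|W\|\,|z|^2\sum_{|\alpha|\le s}t^\alpha,$$
where $\|W\|$ is a coefficient norm and $C$ does not depend on $k$. By (3), $t^\alpha\preceq_\Sigma\Theta_k$ for $|\alpha|\le k-1$. Therefore
$$z^T(S-S_k)z\preceq_\Sigma o(1)\,|z|^2\Theta_k.$$
Next let $N=k-1-s\geq1$. The polynomial $1-t_j+t_j^N/N$ in $x_j$ is nonnegative, hence s.o.s., so
$$-(1-t_j)z^T\Sigma_jz\preceq_\Sigma\frac{t_j^N}Nz^T\Sigma_jz\preceq_\Sigma O(1/k)\,|z|^2\Theta_k.$$
All these polynomials have degree at most $2k$. Thus (9) gives
$$p_k-2\gamma|z|^2+\gamma|z|^2\Theta_k\in\mathcal Q_k$$
for large $k$. Adding the s.o.s. polynomial $(1-2\gamma)|z|^2(\Theta_k-1)$ yields (8). ■

The second lemma allows a nonzero gradient. It uses the standard Schur complement reduction and an augmented Lagrangian.

*Lemma 2.5:* Let $x^\star$ be regular, $a_k\in\mathcal M$ and $f_k\to f$, with $f_k(a_k)=0$ and $\nabla f_k(a_k)\in N_{a_k}\mathcal M$. Assume that $\nabla f(x^\star)$ is a positive multiple of $v$, and that $f|_{\mathcal M}$ has a positive definite Hessian at $x^\star$. Then:

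(i) $f>0$ on a punctured neighborhood of $x^\star$ in $\mathcal K$;

(ii) if $f>0$ on $\mathcal K_r\setminus\{x^\star\}$, the conclusion of Lemma 2.4 holds with $f_k$ in place of $p_k$.

*Proof:* Complete $E$ to an orthonormal basis, with $E$ last. In this basis $G(x^\star)=\operatorname{diag}(G_{11}(x^\star),0)$ and $G_{11}(x^\star)\succ0$. Define the polynomial matrices
$$P=\frac1{\det G_{11}(x^\star)}\begin{bmatrix}-\operatorname{adj}(G_{11})G_{12}\\ \det(G_{11})I\end{bmatrix},\qquad\Phi=P^TGP,$$
with $P=I$ if $G(x^\star)=0$. Near $x^\star$, $\Phi$ is a positive multiple of the Schur complement of $G_{11}$. So $\Phi$ vanishes on $\mathcal M$ near $x^\star$, and $\Phi'(x^\star)=\mathcal A$.

For $a\in\mathcal M$ near $x^\star$, the kernel of $\Phi'(a)$ contains $T_a\mathcal M$. By (R1) and semicontinuity of the rank, the two spaces are equal. Thus $\Phi'(a)^*$ has constant rank along $\mathcal M$, with range $N_a\mathcal M$ and locally bounded pseudoinverse. Rescale $\Lambda$ so that $\mathcal A^*\Lambda=\nabla f(x^\star)$. We can then choose $\Lambda_k\to\Lambda$ with $\Phi'(a_k)^*\Lambda_k=\nabla f_k(a_k)$.

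For a fixed $\beta>0$, put
$$\chi_k=\langle\Lambda_k,(I-\beta\Phi)\Phi(I-\beta\Phi)\rangle.$$
For large $k$ we have $\Lambda_k\succ0$, so $\chi_k$ belongs to a fixed cone $\mathcal Q_s$. Its limit $\chi$ is nonnegative on $\mathcal K$. Both $f_k-\chi_k$ and its gradient vanish at $a_k$, and
$$h^T\nabla^2(f-\chi)(x^\star)h=h^T\nabla^2(f-\langle\Lambda,\Phi\rangle)(x^\star)h+4\beta\langle\Lambda,(\mathcal Ah)^2\rangle.$$
The function $f-\langle\Lambda,\Phi\rangle$ is critical at $x^\star$ and agrees locally with $f$ on $\mathcal M$. So the first form on the right is positive definite on $T_{x^\star}\mathcal M=\ker\mathcal A$, which is the kernel of the second. Fix $\beta$ so that the sum is positive definite. Then $f>\chi\ge0$ on a punctured neighborhood of $x^\star$ in $\mathcal K$, proving (i).

For (ii), let $\psi_k=1-|z|^2/(4nr^2)$. Its limit $\psi$ satisfies $0\le\psi<1$ on $\mathcal K_r\setminus\{x^\star\}$. For a large fixed $N$, the polynomial $f-\psi^{2N}\chi$ is positive on this set. Indeed, near $x^\star$ it is at least $f-\chi$, and away from $x^\star$ it tends uniformly to $f$ as $N\to\infty$. Multiplication by $\psi_k^{2N}$ does not change the derivatives of $\chi_k$ at $a_k$ up to order two. Apply Lemma 2.4 to $p_k=f_k-\psi_k^{2N}\chi_k$, and add $\psi_k^{2N}\chi_k\in\mathcal Q_k$. ■

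We now bound the trace from below by a polynomial of fixed degree, while reserving a small fraction of it to supply the high degree term in (8). A first order remainder is also used to absorb other terms in [3], there at fixed degree.

*Theorem 2.6:* If $0<\rho<\infty$, $\rho\ne1$ and the nearest point is regular, then $\mathbb T_k$ succeeds for all large $k$.

*Proof:* It suffices to show that every infinite set of orders contains orders at which $\mathbb T_k$ succeeds. So we may pass to subsequences.

Let $a_k$ minimize $\theta_k$ on a small compact neighborhood of $x^\star$ in $\mathcal M$. Then $a_k\to x^\star$, by (5) if $\rho>1$ and by local uniform convergence to $\theta_\infty$ if $\rho<1$. Hence $\nabla\theta_k(a_k)\in N_{a_k}\mathcal M$ for large $k$.

We shall find $r>\|x^\star\|_\infty$, numbers $\omega_k>0$ with $\limsup\omega_k^{1/2k}<r$, and polynomials $f_k\to f$ satisfying all the hypotheses of Lemma 2.5(ii), such that
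$$F_k:=\frac{\theta_k-\theta_k(a_k)}{\omega_k}\succeq_\Sigma f_k. \tag{10}$$
Note that (10) and $f_k(a_k)=0$ imply $\nabla f_k(a_k)=\nabla F_k(a_k)\in N_{a_k}\mathcal M$.

*1) The case $\rho<1$.* Take $\omega_k=1$, $r=2$ and, for a fixed $\ell$,
$$f_k=\nabla\theta_k(a_k)^Tz+D_\ell(x,a_k),\qquad f=v^T(x-x^\star)+D_\ell(x,x^\star).$$
Lemma 2.2 gives (10) for $k\ge\ell$. As $\ell\to\infty$, $f$ increases pointwise to $g-g(x^\star)$, with $C^2$ convergence near $x^\star$. By (R3), $f|_{\mathcal M}$ has a positive definite Hessian for all $\ell\ge\ell_0$. By Lemma 2.5(i) and monotonicity, these $f$ are positive on a common punctured neighborhood of $x^\star$ in $\mathcal K$. By monotonicity and compactness, $f$ is positive on the rest of $\mathcal K_2$ when $\ell$ is large.

*2) The case $\rho>1$.* Take $\omega_k=k\theta_k(a_k)$, so that $\omega_k^{1/2k}\to\rho$. Let $\nu_k$ be the probability measure on $\Delta$ proportional to $q_w(a_k)^kdw$, and let $u_{w,k}=q_w(x)/q_w(a_k)$. By (6),
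$$F_k=\int\frac{u_{w,k}^k-1}k\,d\nu_k.$$
For a fixed $\ell\ge2$ and $k\ge\ell$, define
$$f_k=\int\frac{u_{w,k}^\ell-1}\ell\,d\nu_k.$$
Each $u_{w,k}$ is s.o.s., so (10) follows by comparing coefficients in the identity
$$\frac{u^k-1}k=u-1+(u-1)^2\sum_{j=0}^{k-2}\Big(1-\frac{j+1}k\Big)u^j.$$

Pass to a subsequence along which $\nu_k$ converges weakly to a measure $\nu$. The $k$th root of $\int q_w(a_k)^kdw$ tends to $\rho^2>1$. Hence $\nu$ is supported on the face where $q_w(x^\star)=\rho^2$, that is, where $w_i=0$ for all $i\notin J$, including $i=0$.

On the set where $q_w(a_k)\le1$, the coefficients of $q_w(x)^\ell q_w(a_k)^{k-\ell}$ are bounded, so this set contributes $o(1)$ to $f_k$. Elsewhere the denominator of $u_{w,k}$ equals $\max(1,q_w(a_k))$, which converges uniformly in $w$. Therefore
$$f_k\to f=\int\frac{u_w^\ell-1}\ell\,d\nu,\qquad u_w=\frac1{\rho^2}\sum_{i\in J}w_ix_i^2.$$
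Let $\mu_i=\int w_i\,d\nu$. The vector $(\rho/2)\nabla f(x^\star)=\sum_{i\in J}\mu_ix_i^\star e_i/\rho$ belongs to $\partial g(x^\star)$. As a limit of normal vectors, it also belongs to $N_{x^\star}\mathcal M$. All elements of $\partial g(x^\star)$ have inner product $\rho$ with $x^\star$, so (R2) shows that this vector is $v$. In particular $\mu_i>0$ for all $i\in J$.

We claim that the support of $\nu$ spans $\mathbb R^J$. Along a subsequence, one index $j\in J$ maximizes $|a_{k,i}|$ over $i\in J$. Fix $i\in J\setminus\{j\}$. Since $\mu_i>0$, there are $w\in\operatorname{supp}\nu$ and $t$ with $0<t<w_i$. Translation by $t(e_j-e_i)$ maps a small neighborhood $O$ of $w$ in $\Delta$ into $\Delta$. It preserves $dw$ and does not decrease $q_w(a_k)$. By weak convergence,
$$\nu\big(\overline O+t(e_j-e_i)\big)\ge\liminf_k\nu_k(O)\ge\nu(O)>0.$$
So $w+t(e_j-e_i)\in\operatorname{supp}\nu$. The span of the support thus contains every $e_j-e_i$ and a vector with sum one, which proves the claim.

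Put $\varphi=\sum_{i\in J}\mu_ix_i^2/\rho^2$. The Hessian of $f|_{\mathcal M}$ at $x^\star$ is that of $\varphi|_{\mathcal M}$ plus the form
$$h\mapsto(\ell-1)\int(h^T\nabla u_w(x^\star))^2d\nu.$$
By the claim, the kernel of this form in $T_{x^\star}\mathcal M$ is
$$T'=\{h\in T_{x^\star}\mathcal M: h_i=0\text{ for }i\in J\}.$$

Consider $\mathcal M'=\{x\in\mathcal M:x_i^2=x_j^2\text{ for }i\in J\setminus\{j\}\}$. At $x^\star$, a nontrivial combination of the gradients of these equations is a nonzero vector of $\operatorname{span}\partial g(x^\star)$ orthogonal to $x^\star$. By (R2), it is not normal to $\mathcal M$. So $\mathcal M'$ is a manifold near $x^\star$. Its tangent space consists of the $h\in T_{x^\star}\mathcal M$ for which the numbers $x_i^\star h_i$, $i\in J$, are equal. As $v^Th=0$, this space is $T'$.

On $\mathcal M'$ near $x^\star$ we have $\varphi=g^2/\rho^2$. By (R3), the Hessian of $\varphi|_{\mathcal M}$ is therefore positive definite on $T'$. By Finsler's lemma, we can fix $\ell$ so that $f|_{\mathcal M}$ has a positive definite Hessian. Finally, the compact sets $\mathcal K_r$ decrease to $\{x^\star\}$ as $r\downarrow\rho$. Lemma 2.5(i) then gives $r>\rho$ with $f>0$ on $\mathcal K_r\setminus\{x^\star\}$.

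*3) The certificate.* In both cases $\delta_k=8k^2\omega_kr^{2-2k}$ tends to zero, and (7) reads
$$F_k\succeq_\Sigma\nabla f_k(a_k)^Tz+\delta_k^{-1}|z|^2(\Theta_k-1).$$
Combine this inequality and (10) with weights $\delta_k$ and $1-\delta_k$. We obtain
$$F_k\succeq_\Sigma\tilde f_k+|z|^2(\Theta_k-1),\qquad\tilde f_k=(1-\delta_k)f_k+\delta_k\nabla f_k(a_k)^Tz.$$
The polynomials $\tilde f_k$ tend to $f$ and have the same value and gradient at $a_k$ as $f_k$. By Lemma 2.5(ii), for large $k$,
$$\theta_k-\theta_k(a_k)-\gamma\omega_k|z|^2\Theta_k\in\mathcal Q_k. \tag{11}$$

Let $y$ be optimal in $\mathbb T_k$. Since $a_k\in\mathcal K$, we have $L_y(\theta_k)\le\theta_k(a_k)$, so (11) forces $L_y(|z|^2\Theta_k)=0$. By (3), $L_y((z_ix^\alpha)^2)=0$ for all $i$ and $|\alpha|\le k-1$. The kernel of $M_k(y)$ thus contains every polynomial of degree at most $k$ vanishing at $a_k$. As $y_0=1$, we get $M_k(y)=b_k(a_k)b_k(a_k)^T$. ■

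### E. Generic coordinates

For $x\in\mathcal K$, write $G'(x)^*Z=(\langle Z,\partial_iG(x)\rangle)_i$ and
$$\mathcal C(x)=\{G'(x)^*Z: Z\succeq0,\ ZG(x)=0\}.$$
A nearest point is a *KKT point* if $\mathcal C(x^\star)$ meets $\partial g(x^\star)$.

A change of Cartesian coordinates is a rigid motion $R:x\mapsto Ux+c$, with $U$ orthogonal. It replaces $G$ with $G^R=G\circ R^{-1}$ and $\mathcal K$ with $R\mathcal K$. The following proof is in the spirit of the genericity theory for linear perturbations in [5]. The facts on semi-algebraic sets that it uses are in [2].

*Theorem 2.7:* Let $G$ be any symmetric polynomial matrix with $\mathcal K\ne\emptyset$. For all $R$ outside a semi-algebraic set of measure zero, the PMI $G^R\succeq0$ has a unique nearest point $x^\star$, and its trace relaxations behave as follows.

(i) If $x^\star$ is a KKT point, then $\mathbb T_k$ succeeds for all large $k$.

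(ii) If $x^\star$ is not a KKT point and $G$ is strictly feasible, then for all large $k$ no optimal moment matrix of $\mathbb T_k$ has rank one.

*Proof:* If $0\in R\mathcal K$, the origin is the only nearest point and is a KKT point. Moreover $\tau_k=1$ is attained only at $b_{2k}(0)$, so the theorem holds for such $R$.

The function $R\mapsto\rho(R)$ is continuous and semi-algebraic. Its level set $\rho=1$ has empty interior, because a small translation can decrease $\rho$. We discard this set. On the open sets $0<\rho<1$ and $\rho>1$, the function
$$V(R)=\min_{x\in\mathcal K}g(Rx)$$
is semi-algebraic. It is therefore $C^2$ outside a relatively closed semi-algebraic set of lower dimension, which we also discard.

*1) A dimension count.* Partition $\mathcal K$ into finitely many smooth semi-algebraic manifolds, called strata, on each of which $G$ has constant rank. The union $\mathcal N$ of their unit normal bundles has dimension at most $n-1$. It contains
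$$\mathcal L=\{(x,w):x\in\mathcal K,\ w\in\mathcal C(x),\ |w|=1\},$$
because $\langle Z,G\rangle$ is minimized on $\mathcal K$ at $x$ when $Z\succeq0$ and $ZG(x)=0$.

Let $\mathcal Z$ consist of $\overline{\mathcal L}\setminus\mathcal L$ and of the points of $\mathcal L$ that are not interior to $\mathcal L$ within the unit normal bundle of their stratum. Then $\dim\mathcal Z\le n-2$.

Let $\mathcal F$ be the set of pairs $(\xi,w)$ with $|w|=1$ such that either

- $0<\|\xi\|_\infty<1$ and $w$ is parallel to $\nabla\theta_\infty(\xi)$, or
- $\|\xi\|_\infty>1$ and $w$ is supported on $J(\xi)=\{i:|\xi_i|=\|\xi\|_\infty\}$.

For a given $J$ in the second case, $\xi$ has $n-|J|+1$ degrees of freedom and $w$ has $|J|-1$. So $\dim\mathcal F\le n$. The pairs of the second kind with $w_i=0$ for some $i\in J(\xi)$ form a set $\mathcal F'$ of dimension at most $n-1$.

Rigid motions act transitively on the $(2n-1)$-dimensional space of pairs, by $R(x,w)=(Rx,Uw)$. For semi-algebraic sets $X,Y$ of pairs, the motions with $RX\cap Y\ne\emptyset$ therefore have codimension at least $2n-1-\dim X-\dim Y$. After discarding another null semi-algebraic set, we have
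$$R\mathcal Z\cap\mathcal F=\emptyset,\qquad R\mathcal N\cap\mathcal F'=\emptyset. \tag{12}$$
Fix a remaining motion and rename $G^R$ as $G$, so that $R$ is the identity.

*2) Uniqueness and growth.* Let $v$ be the gradient of $V$ with respect to translations. For every nearest point $x$ we have $g(x+h)\ge g(x)+v^Th+o(|h|)$. By convexity, $v\in\partial g(x)$, and so $v\ne0$.

Fix a nearest point $x^\star$, with stratum $\mathcal M$. For a skew-symmetric matrix $\Omega$, put
$$R_{\Omega,h}\,x=x^\star+h+e^\Omega(x-x^\star).$$
The motions $R_{\Omega,0}$ fix $x^\star$, so $V(R_{\Omega,0})$ is maximal at $\Omega=0$. Since $V$ is $C^2$, for small $(\Omega,h)$ we get
$$V(R_{\Omega,h})\ge g(x^\star)+v^Th-C(|\Omega|^2+|h|^2). \tag{13}$$

Let $x=x^\star+z$ range over a bounded part of $\mathcal K$. With $h=z-e^\Omega z$ the motion fixes $x$, so
$$g(x)\ge g(x^\star)-v^T\Omega z-C'|\Omega|^2.$$
Take $\Omega=t(zv^T-vz^T)$ and put $\Gamma=|v|^2|z|^2-(v^Tz)^2$. Then $-v^T\Omega z=t\Gamma$ and $|\Omega|^2=2t^2\Gamma$. For a small fixed $t>0$,
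$$g(x)\ge g(x^\star)+\tfrac t2\big(|v|^2|z|^2-(v^Tz)^2\big). \tag{14}$$
If $x$ is also a nearest point, then $z$ is parallel to $v$ by (14). Moreover $v^Tz=0$, since $v$ is a subgradient at both points. Hence $z=0$, proving uniqueness.

For small $z$, the motion $R_{0,-z}$ sends $x$ to $x^\star$, and (13) gives $v^Tz\ge-C|z|^2$. Thus $v\in N_{x^\star}\mathcal M$, and $v^Tz=O(|z|^2)$ on $\mathcal M$. Now (14) gives (R3).

*3) Proof of (i).* If $\rho>1$, the second condition in (12) says that every nonzero vector of $N_{x^\star}\mathcal M\cap\operatorname{span}\partial g(x^\star)$ has all its entries in $J$ nonzero. So this space is the line $\mathbb Rv$, and $v$ is in the relative interior of $\partial g(x^\star)$. Both facts are trivial if $\rho<1$.

In particular $v$ is the only subgradient normal to $\mathcal M$, so the KKT condition says $v\in\mathcal C(x^\star)$. By the first condition in (12), the cone
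$$\mathcal C(x^\star)=\{\mathcal A^*\Lambda:\Lambda\succeq0\}\subset N_{x^\star}\mathcal M$$
contains a neighborhood of $v$ in $N_{x^\star}\mathcal M$. Hence the range of $\mathcal A^*$ is $N_{x^\star}\mathcal M$, which is (R1). Linear maps commute with relative interiors [18, Theorem 6.6], so $v=\mathcal A^*\Lambda$ with $\Lambda\succ0$. This completes (R2), and Theorem 2.6 applies.

*4) Proof of (ii).* Suppose that $b_{2k}(a_k)$ is optimal for infinitely many $k$. By Theorem 2.1, $a_k\to x^\star$. Write (2) as $\theta_k-\tau_k=\sigma+\sum_jP_j^TGP_j$. Evaluation at $a_k$ gives $\sigma(a_k)=0$ and $G(a_k)P_j(a_k)=0$. Differentiation then gives $\nabla\theta_k(a_k)\in\mathcal C(a_k)$.

Along a subsequence, the direction of $\nabla\theta_k(a_k)$ tends to that of some $w\in\partial g(x^\star)$. For $\rho<1$ this follows from $C^1$ convergence. For $\rho>1$, the convex functions $\theta_k^{1/2k}$ converge uniformly to $g$ near $x^\star$, so their gradients at $a_k$ are bounded and accumulate in $\partial g(x^\star)$. Thus $(x^\star,w/|w|)\in\overline{\mathcal L}\cap\mathcal F$. By (12) this pair is in $\mathcal L$, and $x^\star$ is a KKT point. ■

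Recall that $G$ satisfies *Robinson's constraint qualification* if, for every $x\in\mathcal K$,
$$Z\succeq0,\quad ZG(x)=0,\quad G'(x)^*Z=0\quad\Longrightarrow\quad Z=0. \tag{15}$$

*Corollary 2.8:* If $\mathcal K\ne\emptyset$ and (15) holds, then for almost every $R$ the trace relaxations of $G^R$ succeed at all large orders.

*Proof:* Condition (15) is invariant under rigid motions, so it suffices to recall why it makes a nearest point $x^\star\neq0$ a KKT point. By separation, (15) gives a direction $h$ with $\mathcal Ah\succ0$. Every such direction is feasible, by a Schur complement. By continuity, the convex function $h\mapsto g'(x^\star;h)$ is nonnegative wherever $\mathcal Ah\succeq0$. The convex multiplier rule under Slater's condition gives $\Lambda\succeq0$ with $\mathcal A^*\Lambda\in\partial g(x^\star)$. ■

*Remark 2.9:* Theorem 2.7 also covers equations $p_1=\dots=p_s=0$, with $G=\operatorname{diag}(p_1,-p_1,\dots,p_s,-p_s)$. Suppose that the real solution set is nonempty and the Jacobian has rank $s$ on it. Then $\mathcal C(x)$ is the whole normal space of this manifold, so nearest points are KKT points. In generic coordinates the trace heuristic therefore finds a real solution, even if the solution set is unbounded.

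### F. First example

This example shows why the objective must grow with the order. Fix $j\ge1$, and let $n=1$ and $G=x^{2j+1}-2^{2j+1}$. The nearest point $2$ is regular, with $\mathcal M=\{2\}$. So $\mathbb T_k$ returns $x=2$ for all large $k$.

Now keep the constraints of (1), but minimize only $\operatorname{trace}M_j(y)$. In an identity $\theta_j-\lambda=\sigma_0+\sigma_1G$ with s.o.s. multipliers, the leading terms on the right cannot cancel. This forces $\sigma_1=0$. By strong duality, the optimal value at every order is $1$, the value of $\theta_j$ at the infeasible point $0$.

### G. Second example

This example shows that translations cannot replace rigid motions in Corollary 2.8. Let $\eta_1,\eta_2,\eta_3\in\mathbb R^2$ be unit vectors at angles $0,\pi/3,2\pi/3$, and put
$$p_i(\xi)=3(\eta_i^T\xi)^2-2|\xi|^2.$$
Each $p_i$ has Laplacian $-2$, and $|\xi|^2/4\le\max_ip_i(\xi)\le|\xi|^2$. For $c\in\mathbb R^3$, write $x=c+(\xi,t)$ and define
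$$G_c(x)=\operatorname{diag}\big(t-p_1(\xi),\ t-p_2(\xi),\ t-p_3(\xi)\big).$$
This PMI is strictly feasible and satisfies (15), since $\partial_tG_c=I$.

*Proposition 2.10:* There are $k_0$ and a neighborhood of $(0,0,2)$ such that, for all $c$ in this neighborhood and all $k\ge k_0$, the relaxation $\mathbb T_k$ of $G_c$ has no rank-one solution.

*Proof:* Otherwise there are sequences $k\to\infty$ and $c\to(0,0,2)$ along which $\tau_k=\min_{\mathcal K}\theta_k$. We have
$$\theta_k(x)=x_3^{2k}\Psi_k(x),\qquad\Psi_k(x)=\theta_k(1/x_3,x_1/x_3,x_2/x_3).$$
On the region $|x_1|,|x_2|\le1$, $x_3\ge3/2$, the first and second derivatives of $\log\Psi_k$ are bounded uniformly in $k$. Also, $\Psi_k$ is even in $x_1$ and in $x_2$. Hence $\nabla\theta_k(c)/\theta_k(c)=(l_k,\beta_k)$, with $l_k\to0$ in $\mathbb R^2$ and $\beta_k/k\to1$. By convexity of $\theta_k$, and since $t\ge|\xi|^2/4$ on $\mathcal K$,
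$$1\ge\tau_k/\theta_k(c)\ge1-|l_k|^2/\beta_k=1-o(1/k).$$
It follows that
$$F_k(X,T)=k\,\frac{\theta_k(c+(X/k,T/k^2))-\tau_k}{\theta_k(c)}$$
tends pointwise to $T$. By (2),
$$F_k=S_{0k}+\sum_{i=1}^3S_{ik}\,(T-p_i(X)), \tag{16}$$
where the $S_{ik}$ are nonnegative polynomials of degree at most $2k$.

We show that the $S_{ik}$ are uniformly bounded near the complex origin. Substitute $T=|Y|^2$, where $Y=(X,Y_3)\in\mathbb R^3$. The four terms on the right of (16) are then nonnegative. By the derivative bounds, on the cube $[-k/2,k/2]^3$ they are at most $C(1+|Y|^2)e^{C|Y|^2/k}$, for an integer $C$ independent of $k$. Multiply them by
$$\Pi_k(Y)=\Big(1-\frac{|Y|^2}{k^2}\Big)^{Ck}\ \frac{\mathrm{Ch}_{2k+1}(|Y|/k)^2}{|Y|^2},$$
where $\mathrm{Ch}_{2k+1}$ is the Chebyshev polynomial of degree $2k+1$. This factor is a polynomial in $Y^TY$, bounded on the cube by $e^{-C|Y|^2/k}\min(9,|Y|^{-2})$. So the four products have degree $O(k)$ and are uniformly bounded on the cube.

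By Bernstein's inequality, a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $(|\zeta|+\sqrt{1+|\zeta|^2})^N\le e^{N|\zeta|}$ at $\zeta\in\mathbb C$. Applied in each variable, this bounds the products uniformly on compact subsets of $\mathbb C^3$. On such sets $\Pi_k$ converges uniformly to the entire extension of $\sin^2(2|Y|)/|Y|^2$, which is nonzero at the origin.

Hence the four terms of (16) are uniformly bounded for small complex $Y$. They are then bounded for small complex $(X,T)$, as we can solve $Y_3^2=T-X^TX$. The maximum principle in $T$, on a small circle with $X$ smaller still, bounds the $S_{ik}$ themselves.

By Montel's theorem, there are analytic functions $S_i$, nonnegative near the real origin, such that
$$T=S_0+\sum_{i=1}^3S_i\,(T-p_i(X)).$$
Then $S_0(0)=0$, so $S_0$ has a local minimum at the origin. Differentiation in $T$ gives $\sum_{i=1}^3S_i(0)=1$. The Laplacian in $X$ then gives $0=\Delta_XS_0(0)+2\ge2$, a contradiction. ■

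For each fixed $k\ge k_0$, the strict inequality $\tau_k<\min_{\mathcal K}\theta_k$ persists under small rigid motions. Indeed, the right side is continuous in $R$, and the left side is an infimum of continuous functions of $R$. So the order beyond which Corollary 2.8 applies cannot be bounded uniformly in $R$, even for this one quadratic PMI.

## III. APPLICATION TO STATIC OUTPUT FEEDBACK DESIGN

We return to the procedure of [8, Section III]. The margin used there to enforce strict stability also supplies the constraint qualification.

### A. PMI formulation

Given a plant $(A,B,C)$, we look for a gain $K$ such that $A+BKC$ is stable, in continuous or discrete time. Let $\kappa\in\mathbb R^n$ list the entries of $K$, and let $H(\kappa)$ be the Hermite matrix of $\det(sI-A-BKC)$. Stability is equivalent to $H(\kappa)\succ0$ [8, Lemma 3.1]. The procedure fixes a margin $\lambda>0$ and applies the trace relaxations to $G=H-\lambda I$.

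*Lemma 3.1:* For any symmetric polynomial matrix $H$, the matrix $H-\lambda I$ satisfies (15) for all but finitely many $\lambda\in\mathbb R$.

*Proof:* This is a Sard-type argument. Consider the triples $(x,\lambda,Z)$ such that
$$H(x)\succeq\lambda I,\quad Z\succeq0,\quad\operatorname{trace}Z=1,\quad Z(H(x)-\lambda I)=0,\quad H'(x)^*Z=0.$$
They form a semi-algebraic set, hence a finite union of connected smooth manifolds. Along a smooth curve in this set, $\lambda=\langle Z,H(x)\rangle$, and so
$$\dot\lambda=\langle\dot Z,H(x)\rangle=\langle\dot Z,H(x)-\lambda I\rangle.$$
For each $t_0$, the function $t\mapsto\langle Z(t),H(x(t_0))-\lambda(t_0)I\rangle$ is nonnegative and vanishes at $t_0$. So its derivative there is zero, and $\dot\lambda=0$. Thus $\lambda$ is constant on each manifold. ■

### B. Finite termination

*Theorem 3.2:*

(i) Let $(A,B,C)$ be stabilizable by SOF, and let $\bar\lambda=\sup_\kappa\lambda_{\min}(H(\kappa))\in(0,\infty]$. For all but finitely many $\lambda\in(0,\bar\lambda)$ and almost every rigid motion $R$ of the gain space, the trace relaxations of $(H-\lambda I)^R$ succeed at all large orders. If $a$ is the point returned, then $R^{-1}a$ is a stabilizing gain.

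(ii) Fix the dimensions of a plant with one input or one output. For almost every $(A,B,C,\lambda)$ such that $\lambda>0$ and $H\succeq\lambda I$ is feasible, the same conclusion holds with no change of coordinates.

*Proof:* Part (i) follows from Lemma 3.1 and Corollary 2.8.

For (ii), call $(A,B,C,\lambda)$ *bad* if the PMI is feasible and $\mathbb T_k$ fails for infinitely many $k$. Success at a given order is a semi-algebraic condition, so the bad data form a Borel set.

Suppose that there is one input, so that $K=\kappa^T$, and write $R^{-1}\xi=\kappa_0+W\xi$. Then
$$A+B(R^{-1}\xi)^TC=(A+B\kappa_0^TC)+B\xi^T(W^TC).$$
Hence $H^R$ is the Hermite matrix of the plant $(A+B\kappa_0^TC,\,B,\,W^TC)$. By (i) and Fubini's theorem, there is an $R$ for which the transformed data are bad only on a null set of $(A,B,C,\lambda)$. For this $R$ the transformation is a diffeomorphism of the data space, so the bad set itself is null. With one output, use the plant $(A+B\kappa_0C,\,BW,\,C)$ instead. ■

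*Remark 3.3:* The same Fubini argument applies to the affine bijections $G\mapsto(G-\lambda I)^R$. Consequently, for almost every feasible PMI of given size and degree, the trace relaxations succeed at all large orders in the given coordinates.

## IV. CONCLUSION

For a strictly feasible PMI in generic Cartesian coordinates, minimizing the trace of the moment matrix gives rank one at all large orders exactly when the nearest point satisfies the KKT conditions. The feasible set may be unbounded, and no bound on a solution has to be known. With a small generic margin and generic coordinates, the SOF procedure of Henrion and Lasserre therefore terminates, in exact arithmetic, on every plant that is stabilizable by SOF.

Several questions remain. We give no estimate of the order in terms of the conditioning of the nearest point. Our rank-one theorem does not treat several nearest points, as arise under symmetry, or the boundary case $\rho=1$. Finally, we have not shown that the change of coordinates can be omitted for generic plants with several inputs and several outputs.
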